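# The Active Time Problem with Slot Costs: An O(log log g)-Approximation and a Matching Lower Bound under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the active time problem when time slots have different costs. Jobs have integral release times, deadlines and lengths, and may be preempted at integral times. At most $g$ jobs run in a slot, and each slot charges an arbitrary, explicitly given, nondecreasing function of its load. The known 2-approximations require all slots to have one common price. For general costs, the best ratio we know of is the $O(\log g)$ of greedy submodular cover. We give a randomized $O(\log\log g)$-approximation with polynomial expected running time, by rounding a new linear programming relaxation. We also show that this order is optimal under the randomized Exponential Time Hypothesis, even if every slot has capacity $g$ and price 0 or 1.

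## 1 Introduction

A machine that can serve $g$ jobs at once may draw the same power whether it serves one job or $g$. The active time problem of Chang, Gabow and Khuller [5] asks for a preemptive schedule that respects all release times and deadlines and switches such a machine on in as few slots as possible. Chang, Khuller and Mukherjee [6] obtained ratio 2 by LP rounding. The same ratio was reached greedily by Kumar and Khuller [12], and with a different rounding by Călinescu and Wang [2]. The problem is NP-hard [20], even for nested windows, where Cao et al. [3] obtained ratio $9/5$.

The natural LP is weak because it can hide a small overflow of work in a slot that is open to the extent $1/g$. Călinescu and Wang added interval inequalities to it and conjectured that the integrality gap becomes $5/3$. Their own lower bound example shows that the overflow survives. There the LP opens three slots fully and two slots to the extent $1/g$, while every schedule needs five slots. If the three full slots are free and all others cost 1, the LP pays $2/g$ and every schedule pays at least 2. So the gap is constant for equal prices only because an overflow can be charged to slots that are open anyway.

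This paper determines how well the problem can be approximated when that charging is unavailable. We let slot $t$ cost $c_t(k)$ when it runs $k$ jobs, for any nondecreasing function $c_t$. This covers time-varying energy prices, slot-dependent capacities, several machines that are switched on separately, and non-convex power curves.

For unit jobs with one price and one capacity per slot, Even et al. [9] gave an exact algorithm. For arbitrary job lengths, Wolsey's greedy algorithm [22] has ratio $1+\ln g$, and we know of no bound of smaller order, even with one price per slot. When jobs may have arbitrary sets of available slots, problems of this kind are as hard as set cover [8]. We show that interval windows allow an exponentially better ratio.

**Theorem 1.** *For arbitrary nondecreasing slot costs given explicitly, there is a randomized algorithm with polynomial expected running time that always returns a schedule of cost $O(\log\log g)\cdot \mathrm{OPT}$.*

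**Theorem 2.** *Assume the Exponential Time Hypothesis (ETH). Then no deterministic polynomial-time algorithm has ratio $\frac1{500}\log\log g$ for all sufficiently large $g$, even if every slot has capacity $g$ and an opening price of 0 or 1. Under randomized ETH, the same holds for randomized algorithms.*

Under randomized ETH, the best achievable ratio is therefore $\Theta(\log\log g)$. The constant in Theorem 1 is very large. The theorem does not improve the ratio for equal prices, and we do not address the $5/3$ conjecture.

Several ingredients come from earlier work. Our relaxation imposes a flow constraint for every tentative schedule, following the approach of An, Singh and Svensson [1] to capacitated facility location. We use it in the round-or-cut manner of Carr et al. [4]. The analysis compares two independent samples, as in [21], and uses an entropy argument familiar from parallel repetition [19]. The main new step is to show that two sparse cuts of the job–slot graph can be made non-crossing at small cost, and to exploit this in the rounding.

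Section 2 defines the problem and the relaxation. Section 3 analyzes one batch of random samples. Section 4 builds the full algorithm and proves Theorem 1. Section 5 proves Theorem 2.

## 2 Formulation

The slots are $\mathcal T=\{1,\dots,T\}$. Each job $j\in J$ has a window $I_j=\{r_j+1,\dots,d_j\}$ and must run in $p_j$ distinct slots of $I_j$. Each slot has a nondecreasing function $c_t:\{0,\dots,g\}\to\mathbb Q_{\ge0}\cup\{\infty\}$ with $c_t(0)=0$, given as a table.

A *capacity vector* $u\in\{0,\dots,g\}^{\mathcal T}$ is *feasible* if all jobs can be scheduled with at most $u_t$ jobs in each slot $t$. The objective is to minimize $c(u)=\sum_t c_t(u_t)$ over feasible vectors. We assume that the optimum is finite and, padding with infinite costs if necessary, that $g\ge4$. We write $a^+=\max\{a,0\}$, and $h(Z)=\sum_{v\in Z}h_v$ for a vector $h$. The symbol $\log$ denotes the base 2 logarithm.

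Consider the bipartite graph with nodes $V=J\cup\mathcal T$ and edges $E=\{(j,t):t\in I_j\}$. Let $\mathrm{def}(u)$ be the least number of job units that must remain unscheduled under $u$. For $Z\subseteq V$, let
$$\delta_u(Z)=p(Z\cap J)-u(Z\cap\mathcal T)-|\{(j,t)\in E: j\in Z,\ t\notin Z\}|.$$

**Fact 1.**

(a) *$\mathrm{def}(u)=\max_Z\delta_u(Z)$. There is a unique inclusion-minimal maximizer $Z(u)$, and it is computable in polynomial time.*

(b) *If $u\le w$, then $Z(w)\subseteq Z(u)$.*

(c) *If $u\le w$ and $w$ is feasible, then in polynomial time we can make $u$ feasible by raising at most $\mathrm{def}(u)$ coordinates to their values in $w$.*

*Proof.* Part (a) follows from the max-flow min-cut theorem and the supermodularity of $\delta_u$. For (b), let $Z=Z(u)$ and $Z'=Z(w)$. Then
$$\delta_w(Z\cap Z')-\delta_w(Z')\ge\delta_u(Z\cap Z')-\delta_u(Z')\ge\delta_u(Z)-\delta_u(Z\cup Z')\ge0,$$
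so $Z'\subseteq Z$ by minimality. For (c), augment a maximum flow for $u$ to one for $w$. Each of the $\mathrm{def}(u)$ augmenting paths increases the load of only one slot. ∎

**Definition 1 (Draft).** Fix a capacity vector $u$. A *draft* is any vector $y\in\{0,1\}^E$, viewed as a tentative schedule. Its *imbalances* are
$$\beta_j=p_j-\sum_t y_{jt},\qquad \beta_t=\sum_j y_{jt}-u_t,$$
and the *excess* of node $v$ is $e_v=\beta_v^+$. Direct edge $(j,t)$ from $j$ to $t$ if $y_{jt}=0$, and from $t$ to $j$ otherwise. Let $\mathrm{out}(Z)$ be the number of arcs leaving $Z$. The draft is *blocked* if no directed path leads from a node of positive imbalance to a node of negative imbalance.

Expanding the definitions gives, for every draft,
$$\delta_u(Z)=\beta(Z)-\mathrm{out}(Z)\le e(Z)-\mathrm{out}(Z).\tag{1}$$

**Linear Programming Formulation.** For each pair $(t,k)$ with $c_t(k)<\infty$, a variable $x_{tk}\ge0$ indicates that slot $t$ gets capacity $k$. We require $\sum_kx_{tk}=1$ for each $t$ and minimize $c\cdot x=\sum c_t(k)x_{tk}$.

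Relative to a capacity vector $u$, an *option* is such a pair $o=(t,k)$ with $k>u_t$. It has slot $t_o=t$, size $g_o=k-u_t$ and cost $c_t(k)$. A *flow for $o$* is a nonnegative weighting $f_o$ of simple directed paths ending at $t_o$, where a path may be a single node. We write $|f_o|$ for the total weight, $f_o(a)$ for the weight using arc $a$, and $f_o[v]$ for the weight starting at node $v$.

For every $u$ and every blocked draft $y$, the *constraint of $(u,y)$* requires that there be flows satisfying
$$\sum_o f_o[v]=e_v,\qquad f_o[v]\le e_vx_o\qquad\forall v,o,\tag{2}$$
$$\sum_o f_o(a)\le1,\qquad f_o(a)\le x_o\qquad\forall a,o,\tag{3}$$
$$|f_o|\le g_ox_o\qquad\forall o.\tag{4}$$

**Lemma 1.** *The indicator vector of every feasible capacity vector of finite cost satisfies all these constraints. Given $x$, $u$ and a blocked draft $y$, we can find in polynomial time either flows satisfying (2)–(4), or a valid linear inequality violated by $x$. The encoding length of this inequality is polynomial in the size of the instance.*

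*Proof.* Let $y^*$ be a schedule for a feasible vector $u^*$, with loads $\ell_t\le u^*_t$. Send one unit along each arc on which $y$ and $y^*$ differ, and send $(\ell_t-u_t)^+$ units from each slot $t$ to a new sink. The net outflow is $\beta_j$ at job $j$ and $\beta_t+(u_t-\ell_t)^+$ at slot $t$.

Decompose this flow into unit paths and cycles. At least $e_v$ paths start at $v$. A node of $V$ with negative net outflow has negative imbalance. Since $y$ is blocked, all paths from nodes with excess therefore end in the sink. Keep $e_v$ paths from each $v$, and give a path whose last slot is $t$ to the option $(t,u_t^*)$. This satisfies (2)–(4).

In terms of arc flows, (2)–(4) is a linear system of polynomial size in which $x$ occurs only on the right-hand side. If it is feasible, decompose a solution into paths and discard cycles. Otherwise, a basic Farkas certificate gives the inequality. ∎

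## 3 LP Rounding

The usual analysis of randomized rounding removes a constant fraction of the unscheduled work per round, and so needs about $\log g$ rounds. We show that after $O(\log\log g)$ rounds the remaining need is very uneven: on average, nearly all the usefulness of an option comes from a $1/\mathrm{polylog}\,g$ fraction of the outcomes. Later rounds will sample an option only in those outcomes, which makes them almost free.

Let $\varepsilon=10^{-4}$ and $K=\varepsilon^{-2}$. Fix $x\ge 0$ with $\sum_kx_{tk}=1$ for all $t$. Define the *base vector* $u$ by letting $u_t$ be the largest $k$ such that $c_t(k)=0$ or $\sum_{k'\ge k}x_{tk'}\ge1/(2K)$. Then $c(u)\le2K\,c\cdot x$. Every option has positive cost, and the options of one slot have total $x$-value below $1/(2K)$. We ignore options with $x_o=0$.

**Definition 2 (Sample).** In a *sample* $S$, each slot independently chooses at most one of its options, choosing $o$ with probability $Kx_o$. For a fixed set $\mathcal Q$ of options, a *$\mathcal Q$-sample* is a sample intersected with $\mathcal Q$. Let
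$$\mathrm{cap}_S(Z)=\sum_{o\in S:\ t_o\in Z}g_o.$$

For the rest of this section, fix a blocked draft and flows satisfying (2)–(4). We first shorten the paths until every arc is lightly used, while controlling where the shortened paths start.

**Lemma 2.** *In polynomial time we can replace each path by a convex combination of its suffixes so that the following holds. Let $f'_o$ be the new flows, and put $s_o(v)=f'_o[v]/x_o$ and $\sigma(v)=\sum_ox_os_o(v)$. Then*

P(i) *$\sum_of'_o(a)\le\varepsilon$ for every arc $a$;*

P(ii) *$s_o(v)\le b_v$ for all $o$ and $v$, where $b_v=e_v+\sigma(v)/\varepsilon$.*

*Proof.* Both properties are linear in the weights of the suffixes, so by linear programming it suffices to prove existence.

Consider a game in which every arc is a player and decides whether to be marked. Let $\lambda_a$ be the total weight of paths that contain $a$ and have no marked arc after $a$. The paths are simple, so $\lambda_a$ does not depend on the decision of $a$. Arc $a$ receives $\lambda_a-\varepsilon$ if it is marked and 0 otherwise. Take a mixed Nash equilibrium [18], in which $a$ is marked with probability $q_a$. Then $q_a>0$ implies $\mathbb E\lambda_a\ge\varepsilon$, and $q_a<1$ implies $\mathbb E\lambda_a\le\varepsilon$.

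Start each path at the head of its last marked arc, leaving it whole if it has none, and take expectations. The new load of $a$ is $(1-q_a)\mathbb E\lambda_a\le\varepsilon$, which is P(i).

The weight whose last marked arc is $a$ equals $q_a\mathbb E\lambda_a\ge\varepsilon q_a$. By (3), at most $q_ax_o$ of it belongs to $o$. Using (2) for the paths left whole, we get
$$s_o(v)\le e_v+\sum_{a\text{ entering }v}q_a\le e_v+\sigma(v)/\varepsilon.\qquad∎$$

The new flows still satisfy $f'_o(a)\le x_o$, $s_o(V)\le g_o$ and $\sigma(V)=e(V)$. Let $\psi_o(Z)$ be the weight of the paths of $f'_o$ lying entirely in $Z$, divided by $x_o$. A path that starts in $Z$ and does not stay there uses an arc leaving $Z$. Hence $\psi_o(Z)\le s_o(Z)$, and P(i) gives
$$\sum_ox_o\bigl(s_o(Z)-\psi_o(Z)\bigr)\le\varepsilon\,\mathrm{out}(Z).\tag{5}$$

The next lemma is the only place where the analysis uses that windows are intervals.

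**Lemma 3.** *Color some nodes of $V$ red or blue, and let $h$ be the number of edges with one red and one blue end. The colored nodes can be partitioned into monochromatic blocks such that*

(a) *at most $2h$ monochromatic edges join different blocks;*

(b) *there are no slots $t_1<t_2<t_3<t_4$ with $t_1,t_3$ in one block and $t_2,t_4$ in another.*

*Proof.* Ignore the uncolored nodes. Delete a red edge $(j,t)$ if some subinterval of $I_j$ that starts or ends at $t$ contains at least as many blue slots as red slots. Treat blue edges symmetrically.

To count the deletions at a red job $j$, read the red slots of $I_j$ as opening brackets and the blue slots as closing brackets. A subinterval as above that starts at $t$ exists exactly when bracket $t$ is matched. So the number of such $t$ is at most the number of blue slots in $I_j$. The same bound holds for subintervals ending at $t$. Summing over all jobs, at most $2h$ edges are deleted.

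Place the slots on a line. Whenever a job keeps edges to two slots, join these slots by a semicircle above the line, in the color of the job. Suppose a red and a blue semicircle meet. Their endpoints then interleave, say $t_1<t_2<t_3<t_4$ with $t_1,t_3$ red. The interval $[t_2,t_3]$ lies in the windows of both jobs. It has more red than blue slots because the red edge at $t_3$ was kept. It has more blue than red slots because the blue edge at $t_2$ was kept. This is a contradiction.

Group the slots by the connected components of the drawing, viewed as a subset of the plane. Each group is monochromatic. Disjoint curves in a half-plane cannot have interleaving endpoints on its boundary, so (b) holds. Put each job in the block containing its kept neighbors, or in a block of its own if it has none. Every kept edge lies within a block, so (a) holds. ∎

For a sample $S$, define
$$\kappa_S(Z)=\sigma(Z)+e(Z)+\mathrm{out}(Z)+\mathrm{cap}_S(Z).$$
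This function is subadditive under unions. The next lemma says that a random set with small $\kappa_S$ cannot reliably give every option a prescribed amount of flow.

**Lemma 4.** *Let $S$ be a $\mathcal Q$-sample, and let $Z\subseteq V$ be a random set that may depend on $S$ arbitrarily. For all fixed numbers $\mu_o\ge0$,*
$$\sum_{o\in\mathcal Q}x_o\mu_o\le32\varepsilon\,\mathbb E\kappa_S(Z)+16\sum_{o\in\mathcal Q}x_o\,\mathbb E\bigl(\mu_o-s_o(Z)\bigr)^+ .$$

*Proof.* Let $(S',Z')$ be an independent copy of $(S,Z)$. Color $Z\setminus Z'$ red and $Z'\setminus Z$ blue. Every red–blue edge leaves $Z$ or $Z'$, so Lemma 3 applies with $h\le\mathrm{out}(Z)+\mathrm{out}(Z')$. Call an arc *special* if it leaves $Z$, leaves $Z'$, or is monochromatic and joins different blocks. There are at most $3(\mathrm{out}(Z)+\mathrm{out}(Z'))$ special arcs.

An option $o$ with $\mu_o>0$ is a *red candidate* if $o\in S'$ and $S$ has no option at $t_o$. It is *good* if $\psi_o(Z)\ge\mu_o/2$ and $t_o\notin Z'$. In that case $t_o$ is a red node. Blue candidates and good blue candidates are defined by exchanging the two copies.

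*Good candidates.* Let $o$ be a good red candidate, and let $B$ be the block of $t_o$. Consider a path of $f'_o$ inside $Z$. Either it lies in $B$, or it has an arc entering $B$. Such an arc is special: its tail is either in $Z'$ or a red node of another block. By P(ii) and $f'_o(a)\le x_o$,
$$\mu_o/2\le b(B)+|\{\text{special arcs entering }B\}|.$$
The same holds for blue candidates. Let $H$ be the sum, over all blocks, of the largest $\mu_o$ of a good candidate in the block, taking 0 if there is none. Summing over blocks gives
$$\mathbb EH\le4\,\mathbb E[b(Z)+3\,\mathrm{out}(Z)].\tag{6}$$

*Other candidates.* Since $\psi_o(Z)\le g_o$, a red candidate that is not good satisfies
$$\mu_o\le2(\mu_o-\psi_o(Z))^++2g_o\mathbf 1[t_o\in Z'].$$
Let $H'$ be the total $\mu$-value of the candidates of both colors that are not good. As $S'$ is independent of $Z$,
$$\mathbb EH'\le4K\sum_{o\in\mathcal Q}x_o\mathbb E(\mu_o-\psi_o(Z))^++4\,\mathbb E\,\mathrm{cap}_S(Z).\tag{7}$$

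*Counting runs.* For $\gamma\ge0$, list the candidates with $\mu_o>\gamma$ in time order. Let $R(\gamma)$ be the number of maximal runs of one color in this list. An option of $\mathcal Q$ with $\mu_o>0$ is a candidate with probability at least $Kx_o$. Given the set of candidates, their colors are independent and uniform, so the expected number of runs is at least half the length of the list. Therefore
$$\mathbb E\int_0^\infty R(\gamma)\,d\gamma\ge\frac K2\sum_{o\in\mathcal Q}x_o\mu_o.\tag{8}$$

Now delete from the list the candidates that are not good. Each deletion removes at most two runs. Choose one candidate from each remaining run and write down its block. Consecutive blocks in this sequence differ, and by Lemma 3(b) there is no subsequence $B,B',B,B'$ with $B\neq B'$. Such a sequence on $k$ symbols has length at most $2k$ [7]. Here $k$ is at most the number of blocks containing a good candidate with $\mu_o>\gamma$. Integrating over $\gamma$ gives $\int R(\gamma)\,d\gamma\le2H+2H'$.

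Together with (6)–(8), this yields
$$\sum_{o\in\mathcal Q}x_o\mu_o\le16\varepsilon^2\,\mathbb E[b(Z)+3\,\mathrm{out}(Z)+\mathrm{cap}_S(Z)]+16\sum_{o\in\mathcal Q}x_o\mathbb E(\mu_o-\psi_o(Z))^+ .$$
The lemma follows from $b=e+\sigma/\varepsilon$ and (5). ∎

Let $\rho\le\exp(-1/\varepsilon)$ be the reciprocal of an integer, and let $m=\lceil20\varepsilon^{-2}\ln(1/\rho)\rceil$. A *batch* consists of $m$ independent samples. One random sample of a batch says little about an event that is not too rare.

**Lemma 5.** *Let $S_1,\dots,S_m$ be independent $\mathcal Q$-samples, and let $U\in[0,1]$ be a random variable that may depend on them. Let $\iota$ be an independent uniform index, and put $W=(\iota,S_\iota)$, $\bar U=\mathbb EU$ and $U^W=\mathbb E[U\mid W]$.*

(a) *If $\bar U\ge\rho^{10}$, then $\mathbb E|U^W-\bar U|\le\varepsilon\bar U$.*

(b) *If $\bar U<\rho^{10}$, then $\mathbb E\bigl[U^W\mathbf 1[U^W>\rho^5]\bigr]\le\varepsilon\bar U$.*

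*Proof.* Assume $\bar U>0$, and reweight the probability space by $U/\bar U$. The new law of $(S_1,\dots,S_m)$ has relative entropy at most $\ln(1/\bar U)$ with respect to the old one. The old law is a product, so the relative entropies of the $m$ marginals sum to at most this amount. With $D=U^W/\bar U$, this says
$$\mathbb E[D\ln D]\le\ln(1/\bar U)/m.$$
In case (a), Pinsker's inequality gives $\mathbb E|D-1|\le\sqrt{2\ln(1/\bar U)/m}\le\varepsilon$.

In case (b), $U^W>\rho^5$ implies $\ln D\ge\frac12\ln(1/\bar U)$. Since always $D\ln D\ge-\frac12$,
$$\mathbb E\bigl[D\,\mathbf 1[U^W>\rho^5]\bigr]\le\frac2m+\frac1{\ln(1/\bar U)}\le\varepsilon.\qquad∎$$

We can now prove the statement announced at the start of this section.

**Lemma 6.** *Let $S_1,\dots,S_m$ be independent $\mathcal Q$-samples. Let $Z$ be a random set that always satisfies*
$$\mathrm{out}(Z)+\mathrm{cap}_{S_i}(Z)\le e(Z)\qquad\text{for all }i.\tag{9}$$
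*Put $\bar s_o=\mathbb Es_o(Z)$ and $\Lambda=\mathbb E[\sigma(Z)+e(Z)]$. Then*
$$\sum_{o\in\mathcal Q}x_o\,\mathbb E\min\{s_o(Z),\ \bar s_o/\rho\}\le210\,\varepsilon\Lambda.$$

*Proof.* Take $W$ as in Lemma 5 and let $S=S_\iota$, which is a $\mathcal Q$-sample. By (9), $\mathbb E\kappa_S(Z)\le2\Lambda$. Also $\sum_ox_o\bar s_o\le\Lambda$.

Let $z_v=\Pr[v\in Z]$ and $z_v^W=\Pr[v\in Z\mid W]$. Split the nodes into the common nodes $V_1=\{v:z_v\ge\rho^{10}\}$ and the rare nodes $V_0=V\setminus V_1$. Put
$$U_o(Z)=\min\{s_o(Z\cap V_0),\ \bar s_o/\rho\}.$$
The minimum in the lemma is at most $s_o(Z\cap V_1)+U_o(Z)$. We bound the two terms separately.

*Common nodes.* For $\theta\in(0,1)$, apply Lemma 4 to the set $Z_\theta=\{v:z_v^W>\theta\}$ and the numbers $\mu_o^\theta=s_o(\{v\in V_1:z_v>\theta\})$. We have
$$\int_0^1\kappa_S(Z_\theta)\,d\theta\le\mathbb E[\kappa_S(Z)\mid W].$$
Indeed, the terms other than $\mathrm{out}$ are linear, and an arc from $v$ to $v'$ contributes $(z^W_v-z^W_{v'})^+\le\Pr[v\in Z,v'\notin Z\mid W]$. By Lemma 5(a),
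$$\int_0^1\mathbb E(\mu_o^\theta-s_o(Z_\theta))^+d\theta\le\sum_{v\in V_1}s_o(v)\,\mathbb E(z_v-z_v^W)^+\le\varepsilon\bar s_o.$$
Integrating the inequality of Lemma 4 over $\theta$ therefore gives
$$\sum_{o\in\mathcal Q}x_o\mathbb Es_o(Z\cap V_1)\le64\varepsilon\Lambda+16\varepsilon\Lambda=80\varepsilon\Lambda.$$

*Rare nodes.* Call $o\in\mathcal Q$ *relevant* if $\mathbb EU_o>\rho\bar s_o$. The other options contribute at most $\rho\Lambda\le\varepsilon\Lambda$ to $\sum x_o\mathbb EU_o$.

Let $r=\rho^{-4}$. Given $W$, draw $r$ independent copies $Z_1,\dots,Z_r$ from the conditional law of $Z$, and let $Z^*$ be their union. Then $\mathbb E\kappa_S(Z^*)\le2r\Lambda$. Set $\mu_o=r\,\mathbb EU_o$ for relevant options and $\mu_o=0$ for the others.

For a relevant option, $\rho U_o/\bar s_o$ lies in $[0,1]$ and has mean at least $\rho^2$. Lemma 5(a) and a conditional variance bound give
$$\mathbb E\Bigl|\mu_o-\sum_iU_o(Z_i)\Bigr|\le\varepsilon\mu_o+\sqrt{r\,\mathbb E[U_o^2]}\le\varepsilon\mu_o+\frac{\sqrt r}{\rho}\,\mathbb EU_o=(\varepsilon+\rho)\mu_o.\tag{10}$$

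Let $N_v$ be the number of copies containing $v$. Then
$$s_o(Z^*)\ge\sum_iU_o(Z_i)-\sum_{v\in V_0}s_o(v)(N_v-1)^+.$$
We have $\mathbb E[(N_v-1)^+\mid W]\le\min\{rz_v^W,(rz_v^W)^2\}$. If $z_v^W\le\rho^5$, this is at most $\rho rz_v^W$. Lemma 5(b) handles the other case, and so $\mathbb E(N_v-1)^+\le(\rho+\varepsilon)rz_v$ for $v\in V_0$.

With (10), we obtain $\mathbb E(\mu_o-s_o(Z^*))^+\le4\varepsilon r\bar s_o$. Applying Lemma 4 to $Z^*$ and dividing by $r$ gives
$$\sum_{o\text{ relevant}}x_o\mathbb EU_o\le64\varepsilon\Lambda+64\varepsilon\Lambda.$$
The three contributions sum to at most $209\,\varepsilon\Lambda$. ∎

## 4 Generalized Rounding Scheme

Let $G=4g^2$. We first treat *bounded* instances, in which all finite positive costs lie in $[1,G]$. This restriction is removed at the end of the section.

Suppose that $c\cdot x\le L$. Every option costs at least 1, so $\sum_ox_o\le L$. By (2) and (4), whenever $x$ satisfies the constraint of a draft,
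$$\sigma(V)=e(V)\le gL.\tag{11}$$
We use the parameters
$$P=\lceil\log(gG)\rceil,\qquad \rho=\frac1{\max\{P^2,\lceil\exp(1/\varepsilon)\rceil\}},\qquad \xi=\frac\rho{10gG},\qquad \eta=\frac LG.$$
Thus $P=O(\log g)$ and $m=O(\log\log g)$.

Lemma 6 needs a draft that does not depend on the samples. We therefore choose drafts according to the *distribution* of the rounding, which we estimate by simulation. The samples that produce the output are drawn only after all drafts are fixed.

**Definition 3 (Plan).** A *rule* gives each option $o$ a nonnegative vector $s_o$ on $V$ and a threshold $\tau_o$. A *plan* is a sequence of rules. To *buy* option $(t,k)$ means to raise the current capacity of $t$ to $k$, if it is smaller.

```
Algorithm 1  Trial(plan)
  w ← u
  Draw a batch and buy all its options.
  for each rule (s, τ) of the plan, in order do
      Q ← { o : s_o(Z(w)) > τ_o }
      Draw a fresh batch and buy those of its options that lie in Q.
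  end for
  return w
```

For a given plan, let $z_v$ be the probability that $v\in Z(w)$ at the end of a trial. The procedure Estimate runs $O(\xi^{-2}\log(|V|P))$ independent trials. It returns the empirical frequencies, increased by $\xi/2$ and capped at 1. The resulting vector $\hat z$ is always positive. We call it *accurate* if $z_v\le\hat z_v\le z_v+\xi$ for all $v$. By Hoeffding's inequality, all estimates in Algorithm 2 are accurate with probability at least $1/2$.

```
Algorithm 2  Generalized Rounding Scheme(x, L)
  Compute the base vector u. Start with the empty plan.
  repeat P times                                    ▷ one epoch
      ẑ ← Estimate(plan)
      Find a draft y for u that minimizes Φ = Σ_v ẑ_v e_v.
      if x violates the constraint of (u, y) then
          return a violated inequality              ▷ Lemma 1
      Compute the vectors s_o.                      ▷ Lemma 2
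      repeat P times
          ẑ ← Estimate(plan)
          Append the rule (s, τ), where τ_o = Σ_v ẑ_v s_o(v) / ρ.
      end repeat
  end repeat
  w ← Trial(plan)
  Make w feasible using finite-cost capacities.     ▷ Fact 1(c)
  return w
```

Minimizing $\Phi$ subject to $y\in[0,1]^E$, $e\ge\beta$ and $e\ge0$ is a linear program with a totally unimodular matrix. So an optimal draft can be found in polynomial time, and it is also optimal among fractional drafts. It is blocked, because reversing a path from positive to negative imbalance would decrease $\Phi$.

For the analysis, fix a plan that was built from accurate estimates. Expectations refer to a fresh trial of this plan.

**Lemma 7.** *Consider a rule of an epoch with value $\Phi$, and let $\sigma$ belong to this epoch. Let $Z$ and $Z'$ be the sets $Z(w)$ just before and just after the rule. Then*
$$\mathbb E\sigma(Z')\le\frac{\mathbb E\sigma(Z)+\Phi}{20}+\frac\eta{10}.$$

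*Proof.* By Fact 1(b), $Z(w)$ only shrinks during a trial. Hence $Z'\subseteq Z$ and $\mathbb Ee(Z)\le\Phi$. If all options of a sample $S$ have been bought, then (1) gives
$$0\le\delta_w(Z(w))\le e(Z(w))-\mathrm{out}(Z(w))-\mathrm{cap}_S(Z(w)).$$
So (9) holds for $Z$ with the first batch of the trial. It also holds for $Z'$ with the $\mathcal Q$-samples bought by the present rule.

*Options outside $\mathcal Q$.* These satisfy $s_o(Z')\le\min\{s_o(Z),\tau_o\}$. By accuracy, $\tau_o\le(\mathbb Es_o(Z)+\xi g)/\rho$. Apply Lemma 6 to the first batch, with all options allowed. It bounds their expected contribution to $\sigma(Z')$ by
$$210\varepsilon(\mathbb E\sigma(Z)+\Phi)+\xi gL/\rho,$$
and the last term equals $\eta/10$.

*Options in $\mathcal Q$.* Condition on the trial up to this rule, which fixes $Z$ and $\mathcal Q$. Let $\bar s'_o$ be the conditional mean of $s_o(Z')$. For each $o$, either $\bar s'_o\le\rho s_o(Z)$, or $s_o(Z')\le s_o(Z)<\bar s'_o/\rho$ always holds. In the second case the truncation in Lemma 6 has no effect. Applying that lemma to the fresh batch gives
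$$\sum_{o\in\mathcal Q}x_o\bar s'_o\le210\varepsilon(\sigma(Z)+e(Z))+\rho\sigma(Z).$$

Take expectations, add the two bounds, and use $420\varepsilon+\rho\le1/20$. ∎

**Lemma 8.** *On a bounded instance with $c\cdot x\le L$, with probability at least $1/4$, Algorithm 2 returns a valid inequality violated by $x$ or a feasible vector of cost at most $10mKL$.*

*Proof.* Suppose that all estimates are accurate and no inequality is returned. Consider an epoch with value $\Phi$. By (11) and Lemma 7, after its $P$ rules,
$$\mathbb E\sigma(Z(w))\le20^{-P}gL+\frac\Phi{19}+\frac{2\eta}{19}\le\frac\Phi{19}+0.21\eta.$$

In the draft of this epoch, push flow along the prefixes that Lemma 2 removed. By (3), at most one unit is pushed along any arc, so the result is a fractional draft. Its imbalance at $v$ is $\beta_v-e_v+\sigma(v)\le\sigma(v)$. This fractional draft competes in the minimization of the next epoch. The value $\Phi'$ of that epoch therefore satisfies
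$$\Phi'\le\mathbb E\sigma(Z(w))+\xi\sigma(V)\le\frac\Phi{19}+\frac\eta3.$$

The first epoch has value at most $gL=gG\eta$, so the last has value at most $\eta$. By (1), with the draft of the last epoch, the final trial satisfies
$$\mathbb E\,\mathrm{def}(w)\le\mathbb Ee(Z(w))\le\eta.$$
Making $w$ feasible thus costs at most $G\eta=L$ in expectation.

The base vector costs at most $2KL$, and the first batch costs at most $mKL$ in expectation. For each rule, Markov's inequality gives $\Pr[o\in\mathcal Q]\le\rho$. The batch of the rule is independent of $\mathcal Q$, so the $P^2$ rules together cost at most $P^2\rho\,mKL\le mKL$ in expectation.

The expected total is at most $5mKL$. Hence the cost is at most $10mKL$ with conditional probability at least $1/2$. ∎

**Lemma 9.** *Bounded instances have a $20mK$-approximation with polynomial expected running time.*

*Proof.* First test whether the optimum is 0. If it is not, then $1\le\mathrm{OPT}\le TG$. For $L=1,2,4,\dots$, run the ellipsoid method [10] on the system $x\ge0$, $\sum_kx_{tk}=1$, $c\cdot x\le L$. At a query point satisfying this system, repeat Algorithm 2 until it returns a violated inequality or a feasible vector of cost at most $10mKL$. By Lemma 8, the expected number of repetitions is at most 4. Use an inequality as a cut, and stop when such a vector is found.

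For each $L$, after polynomially many queries we have either stopped or collected an infeasible system of inequalities. By Lemma 1, the latter cannot happen when $L\ge\mathrm{OPT}$. So we stop with $L\le2\,\mathrm{OPT}$. ∎

*Proof of Theorem 1.* Scale the costs so that every positive cost is at least 1. Let $R=2g$, so that $G=R^2$, and choose the least $h\ge 0$ such that all finite costs are below $R^h$. Let $w^i_t$ be the largest $k$ with $c_t(k)<R^i$. Then $w^h$ is feasible and $c(w^0)=0$. Write $\vee$ for the coordinatewise maximum.

Starting with $v^h=0$, we construct $v^{h-1},\dots,v^0$ so that each $v^i\vee w^i$ is feasible. Given $v^{i+1}$, define the cost of capacity $k$ at slot $t$ in *instance $i$* to be

- $0$, if $k\le\max\{v^{i+1}_t,w^i_t\}$;
- $c_t(k)$, if $k$ is larger and $c_t(k)<R^{i+2}$;
- $\infty$ otherwise.

This instance is bounded after division by $R^i$, and $v^{i+1}\vee w^{i+1}$ is a solution of finite cost. Solve it by Lemma 9. Obtain $v^i$ from $v^{i+1}$ by adopting the returned capacity at every slot where the returned solution pays. Then $v^i\vee w^i$ is feasible. The output $v^0\vee w^0$ costs at most $20mK\sum_i\mathrm{OPT}_i$, where $\mathrm{OPT}_i$ is the optimum of instance $i$.

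Let $u^*$ be optimal for the original instance, and let $c_t^*=c_t(u_t^*)$. To bound $\mathrm{OPT}_i$, start from $v^{i+1}\vee w^i$ and raise the capacity to at least $u_t^*$ wherever $c_t^*<R^{i+2}$. At most $g$ units remain unscheduled for each other slot. By Fact 1(c), each such unit can be placed by raising one slot to its capacity in $w^{i+1}$. Hence
$$\mathrm{OPT}_i\le\sum_{t:\ R^i\le c_t^*<R^{i+2}}c_t^*+gR^{i+1}\,|\{t:c_t^*\ge R^{i+2}\}|.$$
Summed over $i$, slot $t$ contributes at most $2c_t^*$ to the first term and at most $gc_t^*/(R-1)\le c_t^*$ to the second. The approximation ratio is at most $60mK=O(\log\log g)$. ∎

**Running Time Analysis.** A trial uses $O(P^2)$ maximum flow computations. Algorithm 2 makes $O(P^2)$ estimates, each with polynomially many trials, and solves $O(P)$ linear programs of polynomial size. The number $h$ of bounded instances is at most linear in the encoding length of the costs. One more maximum flow turns the final capacity vector into a schedule. The expected running time is therefore polynomial, and the cost guarantee holds in every execution.

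## 5 Hardness of Approximation

We encode a hitting set instance in which every set is described by two indices. One index determines how much work the set creates, and the other determines how many jobs carry that work. In this way, the number of sets can be nearly quadratic in $\log g$.

**Definition 4 (Layered instance).** A hitting set instance on a linearly ordered ground set $X$ is *$(A,q)$-layered* if its sets are nonempty and carry distinct pairs $(a,i)\in\{1,\dots,A\}\times\{1,\dots,q\}$ with the following property. If $i'>i$, then set $(a,i')$ has no element in the smallest interval of $X$ that contains set $(a,i)$. We call $a$ the *level* of the set.

In particular, sets of the same level are disjoint.

**Lemma 10.** *Consider an $(A,q)$-layered instance. Let $\Omega$ be $|X|$ times the number of sets, and let $M=4\Omega$. In time $M^{O(A+q)}$ we can construct an active time instance with prices in $\{0,1\}$ and uniform capacity $g$, where $M\le g\le M^{A+q+1}$, whose optimum is the minimum size of a hitting set.*

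*Proof.* For the set $U$ with pair $(a,i)$, put
$$w_U=M^{q-i},\qquad h_U=M^{a+i},\qquad D_U=w_Uh_U=M^{a+q}.$$

For each $\ell\in X$ in order, create a slot $t_\ell$ of price 1. Follow it by one *gadget* of $h_U$ free slots for each set $U\ni\ell$, in increasing order of level. There are at most $\Omega$ gadgets. We create two kinds of jobs.

- Gadget $(U,\ell)$ has $D_U$ *local jobs* of unit length. Their window runs from $t_\ell$ to the last slot of the gadget.
- Set $U$ has $w_U$ *long jobs*. Their window is the smallest interval containing all gadgets of $U$.

Define a draft $y$ as follows. The local jobs of a gadget are spread over its slots, $w_U$ per slot. A long job runs in every slot of its window that belongs to a gadget of strictly higher level. The length of a long job of $U$ is set to the number of these slots plus $h_U$.

Let $g$ be the number of jobs created so far, and let $u_t$ be the load of free slot $t$ in the draft. Add $g-u_t$ unit jobs with window $\{t\}$. From now on we ignore these jobs and treat $t$ as having capacity $u_t$.

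Suppose the open paid slots form a hitting set. For each $U$, choose $\ell\in U$ with $t_\ell$ open. Move the local jobs of gadget $(U,\ell)$ to $t_\ell$, and run the long jobs of $U$ in the vacated positions. This completes all jobs.

Conversely, suppose that $t_\ell$ is closed for all $\ell\in U$, where $U$ has pair $(a,i)$. Extend $u$ by giving open paid slots capacity $g$ and closed ones capacity 0. Let $Z$ contain all closed paid slots, together with the jobs and gadget slots of $U$ and of all sets of lower level. Then $\beta(Z)\ge D_U$.

Every job that the draft places in a slot of $Z$ belongs to $Z$. So each arc leaving $Z$ starts at a job, and it is of one of three kinds.

1. It goes from a local job to an open paid slot. The job then has level below $a$, so there are at most $\Omega D_U/M$ such arcs.
2. It goes from a long job to an open paid slot. There are at most $\Omega M^{q-1}\le\Omega D_U/M$ such arcs.
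3. It goes from a long job of $U$ to a gadget of another set $U'$ of level $a$. By Definition 4, $U'$ has index $i'<i$. Each such gadget accounts for $w_Uh_{U'}\le D_U/M$ arcs.

There are no other kinds. A local job sees no gadget of higher level, and a long job already runs in all gadgets of higher level in its window. Hence $\mathrm{out}(Z)\le3D_U/4$. By (1), $\delta_u(Z)>0$, so no schedule exists. ∎

We use the following theorem of Moshkovitz and Raz [16], in the form stated in [15, Theorem 10].

**Fact 2.** *For every $\nu=\nu(N)>0$, 3SAT on formulas of size $N$ reduces, in time polynomial in the input and output size, to the following gap problem. We are given a biregular bipartite graph with $N^{1+o(1)}\mathrm{poly}(1/\nu)$ edges, an alphabet $\Sigma$ of size $2^{\mathrm{poly}(1/\nu)}$, and a map $\pi_{vv'}:\Sigma\to\Sigma$ for each edge $vv'$. A labeling satisfies the edge if $\pi_{vv'}$ maps the label of $v$ to the label of $v'$. We must distinguish instances where all edges can be satisfied from those where at most a $\nu$ fraction can be.*

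*Proof of Theorem 2.* By the sparsification lemma [11], it suffices to decide formulas of size $N$ in time $2^{o(N)}$. Apply Fact 2 with $\nu=1/\log^3N$.

If one side of the graph has fewer than $N^{0.99}$ vertices, enumerate its labelings and decide the instance in time $2^{o(N)}$. Otherwise all degrees are at most $N^{0.01+o(1)}$. Replace each vertex by as many copies as its degree, and each edge by all edges between the corresponding copies. This preserves the optimal fraction of satisfied edges, as one sees by choosing a random copy of each vertex. The new graph has $n_0\le N^{1+o(1)}$ vertices on each side and is $d$-regular with $d\le N^{0.02+o(1)}$.

*The hitting set instance.* We use the reduction of Lund and Yannakakis [13]. Let $k=\lfloor0.01\log N\rfloor$. By [17], we can construct a family $\mathcal F$ of $2^kk^{O(\log k)}\log|\Sigma|=N^{0.01+o(1)}$ functions $\Sigma\to\{0,1\}$ that realizes every pattern on every set of at most $k$ labels.

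The ground set consists of all vertex–label pairs. For each edge $vv'$ and each $\varphi\in\mathcal F$, create the set
$$\{(v,\alpha):\varphi(\pi_{vv'}(\alpha))=1\}\ \cup\ \{(v',\alpha'):\varphi(\alpha')=0\}.$$
A labeling that satisfies all edges is a hitting set of size $2n_0$. In particular, we may reject if some set is empty.

Suppose there is a hitting set of size at most $kn_0/2$. For at least half of the edges, it contains at most $k$ labels at the two ends. These labels include a consistent pair, since otherwise some $\varphi\in\mathcal F$ would give a set that is not hit. Choosing one of its labels at random at each vertex that has any thus satisfies an expected fraction of at least $2/k^2>\nu$ of the edges. So the optima in the two cases of Fact 2 differ by a factor greater than $k/4$.

*Making it layered.* The following layout is in the spirit of Malitz's book embeddings [14]. Let $q=\lceil\sqrt{n_0}\rceil$, and split the left vertices into groups $1,\dots,q$ of size at most $q$. Greedily color the right vertices with colors $1,\dots,qd^2$, so that vertices with neighbors in a common group get different colors.

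All edges between group $i$ and color $j$ have the same right end. They give rise to at most $d|\mathcal F|$ sets, which we number. Give such a set the index $i$, and create one level for each combination of the difference $j-i$ and the number of the set. The number of levels is
$$A\le(q+qd^2)\,d\,|\mathcal F|\le N^{0.57+o(1)}.$$

Order the ground set by listing the groups in decreasing order and then the colors in increasing order. If two sets have the same level and $i'>i$, then also $j'>j$. The elements of the set with index $i'$ thus lie before group $i$ or after color $j$. Hence the instance is $(A,q)$-layered.

Here $M\le2^{\mathrm{polylog}N}$. For large $N$, Lemma 10 produces in time $2^{N^{0.6}}$ an instance with $\log\log g\le\log N$, and $g$ tends to infinity with $N$. Since $\frac1{500}\log N\le k/4$, a polynomial-time algorithm with ratio $\frac1{500}\log\log g$ would decide the formula in time $2^{o(N)}$. The reduction is deterministic, so it gives both statements of the theorem. ∎
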